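# Worst-Case Sample Sizes for the Hyper-Reduction of Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rows of a polynomial nonlinearity of fixed degree $d\ge2$ must be evaluated in a Petrov–Galerkin reduced system of order $r\ge4(d+1)$. We require accuracy $\varepsilon\le\varepsilon_0(d)$ for all reduced states, relative to $\ell_{d+1}$-norms, and take the worst case over all projection matrices. Benner and Goyal select the rows by a CUR approximation that ignores the test matrix $W$, and they suggest that using $W$ could help. We show that schemes which ignore $W$ need $\Theta(r^d)$ rows. If $W$ is used and $d$ is odd, the optimal number of rows is
$$\Theta\Big(\min\big\{r^{(d+1)/2}\varepsilon^{-2},\ r^{(d+2)/2}\varepsilon^{-1},\ r^{d}\big\}\Big).$$
For cubature rules, the last term becomes $r^{d+1}$. For even $d$, both formulas hold when $\varepsilon\le r^{-1/2}$, and up to a factor $\log^3r$ otherwise. The lower bounds already hold for the Galerkin projection of an entrywise power. As a consequence, for even $p\ge4$ we find the optimal order, in dimension and accuracy jointly, of the number of weighted coordinates that discretize the $\ell_p$-norm on a subspace.

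**Key words.** Model order reduction, polynomial systems, hyper-reduction, CUR approximation, cubature, Lewis weights, lower bounds.

**AMS subject classifications.** 15A69, 41A55, 46B07, 65D32, 93A15.

## 1. Introduction

Projection reduces the number of equations of a nonlinear system, but the projected nonlinearity can remain expensive to evaluate. Hyper-reduction lowers this cost by evaluating only some rows of the original nonlinearity. The number of these rows then governs the cost of a simulation.

We consider polynomial terms in the Hadamard form $\mathcal A_1x\circ\cdots\circ\mathcal A_dx$, with $\mathcal A_t\in\mathbb R^{n\times n}$, used by Benner and Goyal [6]. Projection with $V,W\in\mathbb R^{n\times r}$ gives
$$f(\hat x)=W^Th(\hat x),\qquad h(\hat x)=V_1\hat x\circ\cdots\circ V_d\hat x,\qquad V_t=\mathcal A_tV. \tag{1.1}$$
As a dense tensor, $f$ has $r^{d+1}$ entries. A sampled approximation
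$$g(\hat x)=\Psi\,h(\hat x)_I,\qquad I\subseteq\{1,\dots,n\},\quad |I|=s,\quad \Psi\in\mathbb R^{r\times s}, \tag{1.2}$$
can be evaluated in $O(rs)$ operations.

Empirical interpolation [4, 13] and empirical cubature [15, 17] both have the form (1.2) and are usually trained on snapshots. The method of [6] needs no snapshots. It obtains $I$ and $\Psi$ from a CUR approximation of the matrix with rows $V_1(i,:)\otimes\cdots\otimes V_d(i,:)$. The number $s$ is found there by trial and error, and the conclusions of [6] raise the question of bringing $W$ into the approximation. Optimal bounds for CUR [11] concern the Frobenius error of a matrix and do not answer this question.

The closest earlier results concern the discretization of $\ell_p$-norms on $r$-dimensional subspaces, where for us $p=d+1$. For even $p$, Schechtman [24] deduced from [5] that $O(r^{p/2}\varepsilon^{-2})$ weighted coordinates suffice. For other $p>2$, the classical bounds [10, 18] contain logarithms. Recent work gives the optimal order in $r$, both for independent samples [14] and without this restriction [22]. It deals with $|t|^p$, whereas (1.1) involves signed products.

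Packings of almost orthogonal vectors show that the order $r^{p/2}$ is necessary [8, 21], but to our knowledge they have not given more than $r^{p/2}/\varepsilon$. Lower bounds with a factor close to $\varepsilon^{-2}$ are known when $p$ is not an even integer [20, 21]. They use the fact that $|t|^p$ is then not a polynomial, so they do not apply to (1.1). Moreover, (1.2) has $r$ free coefficients per row, whereas a weighted sum has one.

In this paper, we determine the worst-case value of $s$, up to constants for odd $d$ and up to at most $\log^3r$ for even $d$. At a fixed small accuracy, using $W$ lowers the exponent of $r$ from $d$ to $(d+1)/2$. Our main contribution is a family of examples showing that the full product $r^{p/2}\varepsilon^{-2}$ is necessary for every choice of $\Psi$, until $\varepsilon$ reaches $r^{-1/2}$ or exact reconstruction becomes cheaper. Below $\varepsilon=r^{-1/2}$, we improve Schechtman's bound to $r^{(p+1)/2}/\varepsilon$. The same examples show that this bound is optimal until exact reconstruction takes over.

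Section 2 defines the problem and recalls two tools. Section 3 constructs sampled systems, and Section 4 proves the lower bounds. In Section 5, we specialize to cubic terms and relate our error measure to trajectories.

The following notation is used throughout.

- The degree is $d\ge2$, and $p=d+1$.
- The Hadamard product is $\circ$, and $v^{\circ q}$ is the entrywise $q$th power.
- $\|\cdot\|_p$ is the $\ell_p$-norm, $\|\cdot\|$ is the Euclidean or spectral norm, and $[N]=\{1,\dots,N\}$.
- The constants $c,C>0$ depend only on $d$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2. Sampled Nonlinear Terms and Tensor Algebra

### 2.1. Three classes of sampling schemes

Hölder's inequality gives $|z^Tf(\hat x)|\le\|Wz\|_p\prod_t\|V_t\hat x\|_p$. We measure the error against this bound.

**Definition 2.1.** The map $g$ is *$\varepsilon$-accurate* if
$$|z^T(f(\hat x)-g(\hat x))|\le\varepsilon\,\|Wz\|_p\prod_{t=1}^d\|V_t\hat x\|_p\qquad\text{for all }\hat x,z\in\mathbb R^r. \tag{2.1}$$

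If $d$ is odd and $W=V_1=\cdots=V_d$, then Hölder's inequality is an equality at $z=\hat x$. In that case, (2.1) says that $g(\hat x)$ has relative error at most $\varepsilon$ in the norm dual to $z\mapsto\|Wz\|_p$.

Each of the following numbers is the least $s$ that achieves (2.1) for all $n$ and all $W,V_1,\dots,V_d\in\mathbb R^{n\times r}$, within the stated class.

- $s_{\rm CUR}(r,\varepsilon)$: we require $\Psi=W^T\Gamma$, where $I$ and $\Gamma\in\mathbb R^{n\times s}$ do not depend on $W$. The method of [6] is in this class, with $\Gamma$ the product of the first two CUR factors.
- $s_{\rm lin}(r,\varepsilon)$: both $I$ and $\Psi$ are arbitrary.
- $s_{\rm cub}(r,\varepsilon)$: we require a cubature rule $g(\hat x)=W^T\operatorname{diag}(\lambda)h(\hat x)$, where $\lambda\in\mathbb R^n$ is supported on $I$.

Clearly, $s_{\rm lin}\le\min\{s_{\rm CUR},s_{\rm cub}\}$. We abbreviate
$$S_q(r,\varepsilon)=\min\big\{r^{p/2}\varepsilon^{-2},\ r^{(p+1)/2}\varepsilon^{-1},\ r^q\big\}.$$

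### 2.2. Polarization and the Lewis basis

**Lemma 2.2.** *Let $\Lambda$ be a linear functional on $\mathbb R^n$ with $|\Lambda(v^{\circ q})|\le\eta\|v\|_p^q$ for all $v$ in a subspace $X$. Then*
$$|\Lambda(v_1\circ\cdots\circ v_q)|\le e^q\eta\prod_t\|v_t\|_p\qquad\text{for all }v_1,\dots,v_q\in X.$$

*Proof.* Normalize to $\|v_t\|_p=1$, and use $q^q/q!\le e^q$ together with
$$v_1\circ\cdots\circ v_q=\frac1{2^qq!}\sum_{\sigma\in\{\pm1\}^q}\sigma_1\cdots\sigma_q\Big(\sum_t\sigma_tv_t\Big)^{\circ q}.\qquad\square$$

Let $X\subseteq\mathbb R^n$ have dimension $R\ge1$, and delete the coordinates on which $X$ vanishes. By Lewis's theorem [19], $X$ has a basis matrix $U\in\mathbb R^{n\times R}$ whose rows $q_i^T$ satisfy $\sum_i\|q_i\|^{p-2}q_iq_i^T=I_R$. Put
$$a_i=q_i/\|q_i\|,\qquad \mu_i=\|q_i\|^p/R. \tag{2.2}$$
Then $\sum_i\mu_ia_ia_i^T=I_R/R$, and taking traces gives $\sum_i\mu_i=1$. By Jensen's inequality,
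$$\|U\xi\|_p^p=R\sum_i\mu_i|\langle a_i,\xi\rangle|^p\ge R^{1-p/2}\|\xi\|^p. \tag{2.3}$$

## 3. Construction of Sampled Reduced-Order Systems

We bring in $W$ by constructing one cubature rule for a space containing the ranges of $W,V_1,\dots,V_d$.

**Theorem 3.1.** *Let $X\subseteq\mathbb R^n$ have dimension $R\ge1$, and let $0<\varepsilon<1$. There are weights $\lambda_i\ge0$ with*
$$\Big|\sum_i(\lambda_i-1)\,v_1(i)\cdots v_p(i)\Big|\le\varepsilon\prod_{t=1}^p\|v_t\|_p\qquad\text{for all }v_1,\dots,v_p\in X. \tag{3.1}$$
*The number of nonzero weights can be made at most*

- *(a) $CR^{(p+1)/2}\varepsilon^{-1}$, for every $p$;*
- *(b) $CR^{p/2}\varepsilon^{-2}$, for even $p$;*
- *(c) $CR^{p/2}\varepsilon^{-2}\log^3(2R)$, for odd $p$.*

Part (b) is Schechtman's argument [24], and (c) adapts the chaining argument of [10, 18] to signed powers. Part (a) combines the Lewis basis with Banaszczyk's vector balancing [2], which Phillips and Tai [23] used in a similar way for kernel sums.

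*Proof.* (a) We use the theorem of Bansal, Dadush, Garg and Lovett [3]. Given vectors $b_i$ with $\|b_i\|\le1$ and $\sigma^0\in[-1,1]^n$, their Gram–Schmidt walk returns a random $\sigma\in\{\pm1\}^n$ such that $Y=\sum_i(\sigma_i-\sigma_i^0)b_i$ satisfies $\mathbb E e^{\langle\theta,Y\rangle}\le e^{20\|\theta\|^2}$ for all $\theta$.

Fix an integer $s\ge1$. Apply the theorem with $b_i=(a_i^{\otimes p},1)/\sqrt2$ and $\sigma^0_i=2(s\mu_i-\lfloor s\mu_i\rfloor)-1$, and set
$$\nu_i=\lfloor s\mu_i\rfloor+\frac{1+\sigma_i}2,\qquad Z=\sum_i(\nu_i-s\mu_i)\,a_i^{\otimes p}.$$
The $\nu_i$ are nonnegative integers, and $(Z,\sum_i\nu_i-s)=Y/\sqrt2$. The inner product of this vector with a fixed unit vector exceeds $\tau$ with probability at most $e^{-\tau^2/40}$. In particular, $\sum_i\nu_i\le s+10$ with probability at least $3/4$.

Let $\|Z\|_{\rm inj}$ be the maximum of $|\langle Z,\xi_1\otimes\cdots\otimes\xi_p\rangle|$ over unit vectors $\xi_t$. Restricting each $\xi_t$ to a $1/(2p)$-net of size at most $(5p)^R$ loses at most a factor $2$. A union bound therefore gives $\|Z\|_{\rm inj}\le C\sqrt R$ with probability at least $3/4$.

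Take an outcome with both properties and put $\lambda_i=\nu_i/(s\mu_i)$. At most $s+10$ weights are nonzero. For $v_t=U\xi_t$, the left side of (3.1) equals
$$\frac Rs\,|\langle Z,\xi_1\otimes\cdots\otimes\xi_p\rangle|\le\frac{CR^{3/2}}s\prod_t\|\xi_t\|\le\frac{CR^{(p+1)/2}}s\prod_t\|v_t\|_p,$$
where the last step uses (2.3). This proves (a).

(b) The products of $p/2$ elements of $X$ span a space $\mathcal Y$ of dimension at most $R^{p/2}$. By the theorem of Batson, Spielman and Srivastava [5], there is $\lambda\ge0$ with at most $C\varepsilon^{-2}\dim\mathcal Y$ nonzero entries such that $|\sum_i(\lambda_i-1)y_i^2|\le\varepsilon\|y\|^2$ on $\mathcal Y$. The associated symmetric bilinear form has norm at most $\varepsilon$. Apply it to $v_1\circ\cdots\circ v_{p/2}$ and $v_{p/2+1}\circ\cdots\circ v_p$, and use Hölder's inequality.

(c) By (a), we may assume $\varepsilon\ge R^{-1/2}$. Let $K=\{\xi:\sum_i\mu_i|\langle a_i,\xi\rangle|^p\le1\}$. By (2.3), $\|\xi\|\le\sqrt R$ on $K$. Draw $i_1,\dots,i_s$ independently from $\mu$, write $\alpha_j=a_{i_j}$ and $\varphi(t)=\max\{t,0\}^p$, and set
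$$\Delta=\sup_{\xi\in K}\Big|\frac1s\sum_j\varphi(\langle\alpha_j,\xi\rangle)-\sum_i\mu_i\varphi(\langle a_i,\xi\rangle)\Big|.$$
Since $|t|^p=\varphi(t)+\varphi(-t)$, every $\xi\in K$ satisfies
$$\sum_j|\langle\alpha_j,\xi\rangle|^{2p-2}\le R^{p/2-1}s(1+2\Delta).$$
Let $|\xi|_\infty=\max_j|\langle\alpha_j,\xi\rangle|$, and let $\sigma_j$ be independent random signs. Given the sample, the process $\sum_j\sigma_j\varphi(\langle\alpha_j,\xi\rangle)$ is subgaussian on $K$ with respect to the distance
$$p\,\big(2sR^{p/2-1}(1+2\Delta)\big)^{1/2}\,|\xi-\xi'|_\infty.$$
The dual Sudakov inequality [18] and a volume estimate bound the logarithm of the covering number of $K$, at radius $\tau$ in $|\cdot|_\infty$, by
$$\min\big\{CR\tau^{-2}\log(2s),\ R\log(1+2\sqrt R/\tau)\big\}.$$
Use the second bound for $\tau\le1$ and the first for $1\le\tau\le\sqrt R$. The entropy integral is then at most $C\sqrt{R\log(2s)}\,\log(2R)$. Symmetrization, Dudley's inequality and Jensen's inequality give
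$$\mathbb E\Delta\le\eta\,(1+2\,\mathbb E\Delta)^{1/2},\qquad \eta=CR^{p/4}s^{-1/2}\sqrt{\log(2s)}\,\log(2R).$$
If $\eta\le1$, it follows that some sample has $\Delta\le3\eta$.

Put $\lambda_i=\#\{j:i_j=i\}/(s\mu_i)$. As $t^p=\varphi(t)-\varphi(-t)$, we obtain $|\sum_i(\lambda_i-1)v(i)^p|\le6\eta\|v\|_p^p$ on $X$. Lemma 2.2 now gives (3.1) for $s=\lceil CR^{p/2}\varepsilon^{-2}\log^3(2R)\rceil$ with $C$ large enough. $\square$

**Corollary 3.2.** *Let $r\ge2$ and $0<\varepsilon<1$. Put $\mathcal L=1$ if $d$ is odd or $\varepsilon\le r^{-1/2}$, and $\mathcal L=\log^3r$ otherwise. Then*
$$s_{\rm CUR}\le r^d,\qquad s_{\rm lin}\le C\mathcal L\,S_d,\qquad s_{\rm cub}\le C\mathcal L\,S_{d+1}.$$
*The last bound is attained with nonnegative weights.*

*Proof.* Apply Theorem 3.1 to the sum of the ranges of $W,V_1,\dots,V_d$, whose dimension is at most $pr$. This gives the first two terms of $S_q$. For $\varepsilon\le r^{-1/2}$, the second term is at most the first, so part (a) suffices.

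The matrix with rows $V_1(i,:)\otimes\cdots\otimes V_d(i,:)$ has a row basis $I$ of size at most $r^d$. Hence $h(\hat x)=\Gamma h(\hat x)_I$ exactly, for a fixed $\Gamma$.

Finally, the tensor $\sum_iW(i,:)\otimes V_1(i,:)\otimes\cdots\otimes V_d(i,:)$ lies in a space of dimension $r^{d+1}$. By Carathéodory's theorem for cones, it is a nonnegative combination of at most $r^{d+1}$ of its summands. $\square$

The construction in part (a) is summarized below. It uses no snapshots and succeeds with probability at least $1/2$. For the computation of the Lewis basis, see [16].

> **Algorithm 3.1 (Sampling with the test matrix).**
>
> **Input:** $W,V_1,\dots,V_d$ and a budget $s$.
>
> **Output:** a map $g$ which, on success, uses at most $s+10$ rows and is $Cr^{(d+2)/2}/s$-accurate.
>
> 1. Compute $a_i$ and $\mu_i$ from (2.2) for $X=\operatorname{range}[W,V_1,\dots,V_d]$.
> 2. Round the numbers $s\mu_i$ to integers $\nu_i$ by the Gram–Schmidt walk on $(a_i^{\otimes p},1)/\sqrt2$.
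> 3. Set $I=\{i:\nu_i>0\}$ and $\Psi=W(I,:)^T\operatorname{diag}\big(\nu_i/(s\mu_i)\big)_{i\in I}$.

## 4. Lower Bounds on the Number of Sampled Rows

### 4.1. Schemes that ignore the test matrix

**Theorem 4.1.** *If $r\ge d$ and $\varepsilon\le\frac12e^{-d}d^{-d/2}$, then $s_{\rm CUR}(r,\varepsilon)\ge\frac34\binom rd$.*

*Proof.* Let $V_1=\cdots=V_d$ be the matrix whose rows are all $\omega\in\{\pm1\}^r$. In this proof, norms and inner products refer to the uniform probability measure on the rows. This divides both sides of (2.1) by $n$.

The functions $\chi_J(\omega)=\prod_{l\in J}\omega_l$ with $|J|=d$ form an orthonormal basis of a space $\mathcal H$ of dimension $D=\binom rd$. Bonami's inequality [9] states that $\|w\|_p\le(p-1)^{d/2}\|w\|_2$ on $\mathcal H$.

Suppose that $I$ and $\Gamma$ are $\varepsilon$-accurate for every $W$, and put $Th=\Gamma h_I$. Any $w\in\mathcal H$ can be a column of $W$. Lemma 2.2, applied to $\Lambda(h)=\langle w,h-Th\rangle$, therefore gives
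$$|\langle w,\chi_J-T\chi_J\rangle|\le e^d\varepsilon\|w\|_p\le\tfrac12\|w\|_2.$$
Let $P$ be the orthogonal projector onto $\mathcal H$. Summing over $J$, we see that $\mathrm{Id}-PT$ has squared Frobenius norm at most $D/4$ on $\mathcal H$. It is also the identity on a subspace of dimension at least $D-|I|$. Thus $|I|\ge3D/4$. $\square$

### 4.2. Products supported in a single cell

To defeat an arbitrary $\Psi$, we look for a product of $d$ trial functions that vanishes on every sampled row. We divide the rows into $N$ cells of size $k$. All factors but one will be constant on each cell, and the remaining factor will select the unsampled rows of one cell. The difficulty is to make the product vanish on all other cells while every factor keeps a small $\ell_p$-norm.

Cells of size about $\varepsilon^{-2}$ also occur in lower bounds for graph sparsifiers [1, 5]. The tree below is a randomized form of the familiar construction of orthogonal product bases by successive local measurements, see [7]. What we add is a splitting order that controls the $\ell_p$-norms. The cubic case lies exactly at the limit of that estimate and needs an algebraic construction.

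**Lemma 4.2.** *Let $m\in\{d-1,d\}$, let $\rho\ge4$ be a power of $4$, and let $M$ be a power of $2$ with $1\le M\le\rho^{m+1-p/2}$. Set*
$$k=\min\{M,\rho\},\qquad N=\frac{M\rho^{p/2}}{2k}.$$
*For $j\in[N]$ and $t\in[m]$, there are vectors $a_{j,t},b_{j,t}\in\mathbb R^\rho$ with $\langle a_{j,t},b_{j,t}\rangle=1$, and matrices $O_j\in\mathbb R^{\rho\times k}$ with orthonormal columns, such that*
$$\Big(\prod_{t=1}^m\langle a_{j',t},b_{j,t}\rangle\Big)\,O_{j'}^TO_j=0\qquad\text{whenever }j'\ne j. \tag{4.1}$$
*Moreover, at least $N/2$ indices $j$, called good, satisfy*
$$k\sum_{j'}|\langle a_{j',t},b_{j,t}\rangle|^p\le CM\qquad\text{for all }t\in[m], \tag{4.2}$$
$$\sum_{j'}\|O_{j'}^TO_jy\|_p^p\le CMk^{p/2}\qquad\text{for all }y\in\{0,1\}^k. \tag{4.3}$$

*Proof.* We start with a standard estimate. Let $P,P'$ be the projectors onto independent, uniformly distributed $\kappa$-dimensional subspaces of $\mathbb R^D$. Then
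$$\mathbb E\|P'P\|^p\le C(\kappa/D)^{p/2}. \tag{4.4}$$
Indeed, $\|P'P\|$ is distributed as the norm of a $\kappa\times\kappa$ corner $Q$ of a Haar orthogonal matrix. For fixed unit vectors $y,z$, we have $\mathbb P(|y^TQz|>\tau)\le2e^{-D\tau^2/2}$. Two $1/4$-nets give $\mathbb P(\|Q\|>2\tau)\le2\cdot81^\kappa e^{-D\tau^2/2}$, and integration proves (4.4).

In Steps 1 and 2, we construct the vectors together with random $k$-dimensional spaces $E_{j,0}\subseteq\mathbb R^\rho$. Their projectors $P_{j,0}$ will satisfy
$$\mathbb E\sum_{j'\ne j}\|P_{j',0}P_{j,0}\|^p\le CMk^{p/2-1}. \tag{4.5}$$
In Step 3, we choose $O_j$ as a basis of $E_{j,0}$.

*Step 1: the case $d=3$, $m=2$.* Here $k=M$ and $N=\rho^2/2$. Since $\rho$ is a power of $4$, there are $\rho/2+1$ orthonormal bases of $\mathbb R^\rho$ such that vectors from different bases have inner product $\pm\rho^{-1/2}$ [12].

Remove one vector from each basis. At least $N$ vectors remain, and we select $e_1,\dots,e_N$ among them. Let $e_j^*$ be the vector removed from the basis containing $e_j$. Put
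$$a_{j,1}=a_{j,2}=e_j,\qquad b_{j,1}=e_j+e_j^*,\qquad b_{j,2}=e_j-e_j^*.$$
Then $\langle a_{j,t},b_{j,t}\rangle=1$. For $j'\ne j$, the scalar factor in (4.1) is
$$\langle e_{j'},e_j\rangle^2-\langle e_{j'},e_j^*\rangle^2.$$
Both terms are $0$ if $e_{j'}$ and $e_j$ belong to the same basis, and both are $1/\rho$ otherwise. This proves (4.1).

The sum in (4.2) is at most $1+16N/\rho^2=9$, so (4.2) holds for every $j$. Choose the $E_{j,0}$ independently and uniformly. Then (4.5) follows from (4.4).

*Step 2: all other cases.* Put $m_*=\max\{m,2\}$. In each remaining case,
$$m_*>p/2. \tag{4.6}$$
Let $k_0=k$ and $k_1=\cdots=k_m=1$. Form a word consisting of $\log_2(\rho/k)$ copies of $(0,1,\dots,m)$, followed by $\log_2k$ copies of $(1,\dots,m)$. Its length is $\log_2(\rho^{m+1}/k)$, which is at least the integer $L=\log_2N$. Denote its first $L$ letters by $t_1,\dots,t_L$.

The letter $t$ occurs at most $\log_2(\rho/k_t)$ times. Let $n_t(\ell)$ count its occurrences before position $\ell$. Then
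$$n_t(\ell)\le\ell/m_*+1\qquad\text{whenever }t_\ell\ne t. \tag{4.7}$$
For $m\ge2$, this holds because equal letters are at least $m$ positions apart. For $m=1$, the zeros are two positions apart, and $t_\ell\ne1$ happens only in the initial alternating part.

Consider a binary tree of depth $L$, with leaves $j\in[N]$. Each node carries $m+1$ subspaces of $\mathbb R^\rho$, indexed by $t=0,\dots,m$. At the root, all of them equal $\mathbb R^\rho$.

At a node of depth $\ell-1$, split the space with index $t_\ell$ into a uniformly random subspace of half the dimension and its orthogonal complement. Pass one part to each child, and pass the other spaces unchanged to both. At leaf $j$, the space with index $t$ has dimension at least $k_t$. Choose in it a uniformly random $k_t$-dimensional subspace $E_{j,t}$, with projector $P_{j,t}$. Every choice uses fresh randomness. For $t\ge1$, let $a_{j,t}=b_{j,t}$ be a unit vector spanning $E_{j,t}$.

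Suppose that the paths to $j$ and $j'$ separate at step $\ell$. Then $E_{j,t_\ell}\perp E_{j',t_\ell}$, which gives (4.1) for any orthonormal bases $O_j$ of the spaces $E_{j,0}$.

For $t\ne t_\ell$, condition on the construction up to this step. The spaces $E_{j,t}$ and $E_{j',t}$ are then independent. By rotation invariance, they are uniformly distributed in a common space of dimension $\rho2^{-n_t(\ell)}$. For fixed $j$, exactly $N2^{-\ell}$ leaves separate from $j$ at step $\ell$. Hence (4.4), (4.7) and (4.6) give
$$\mathbb E\sum_{j'\ne j}\|P_{j',t}P_{j,t}\|^p\le CN\Big(\frac{k_t}\rho\Big)^{p/2}\sum_{\ell\ge1}2^{-\ell(1-p/(2m_*))}\le\frac{CMk_t^{p/2}}k.$$
For $t=0$, this is (4.5). For $t\ge1$, it bounds the expectation of the left side of (4.2) by $k+CM$, and $k\le M$.

*Step 3: the bases $O_j$.* Given all the subspaces, choose the $O_j$ as independent, uniformly random orthonormal bases of the $E_{j,0}$.

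Fix $j$. By Markov's inequality, with probability at least $3/4$ both (4.2) and
$$\sum_{j'\ne j}\|P_{j',0}P_{j,0}\|^p\le CMk^{p/2-1}$$
hold. Condition on such a choice of subspaces, and also on $O_j$.

For $y\in\{0,1\}^k$, put $\xi=O_jy/\sqrt k$, so that $\xi\in E_{j,0}$ and $\|\xi\|\le1$. The variables $Z_{j'}=\|O_{j'}^T\xi\|_p^p$, $j'\ne j$, are independent and lie in $[0,1]$. The vector $O_{j'}^T\xi$ is uniformly distributed on a sphere in $\mathbb R^k$ of radius at most $\|P_{j',0}P_{j,0}\|$. Applying (4.4) with $\kappa=1$ and $D=k$ to each coordinate, we get
$$\sum_{j'\ne j}\mathbb EZ_{j'}\le Ck^{1-p/2}\sum_{j'\ne j}\|P_{j',0}P_{j,0}\|^p\le C_1M,$$
with $C_1$ depending only on $d$. Since $\mathbb Ee^{Z_{j'}}\le e^{2\mathbb EZ_{j'}}$,
$$\mathbb P\Big(\sum_{j'\ne j}Z_{j'}>2C_1M+3k\Big)\le e^{-3k}.$$
The union of these events over all $y$ has probability at most $2^ke^{-3k}<1/4$. Outside this union, (4.3) holds, because $k\le M$ and the term $j'=j$ in (4.3) is at most $k^{p/2}$.

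Thus each $j$ is good with probability at least $1/2$, and some outcome has at least $N/2$ good indices. $\square$

### 4.3. Schemes that use the test matrix

**Theorem 4.3.** *For every $d\ge2$, there is $\varepsilon_0>0$ such that the following holds for $r\ge4p$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) There are $n$ and $V\in\mathbb R^{n\times r}$ with orthonormal columns such that every $\varepsilon$-accurate approximation (1.2) of $f(\hat x)=V^T(V\hat x)^{\circ d}$ uses at least $cS_d(r,\varepsilon)$ rows.*

*(b) There are $n$ and $V\in\mathbb R^{n\times r}$ with orthonormal columns such that every $\lambda\in\mathbb R^n$ with*
$$\Big|\sum_i(1-\lambda_i)v(i)^p\Big|\le\varepsilon\|v\|_p^p\qquad\text{for all }v\in\operatorname{range}V \tag{4.8}$$
*has at least $cS_{d+1}(r,\varepsilon)$ nonzero entries. In particular, this holds for every $\varepsilon$-accurate cubature rule for $V^T(V\hat x)^{\circ d}$.*

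*Proof.* Take $m=d-1$ for (a) and $m=d$ for (b). Let $\rho$ be the largest power of $4$ with $p\rho\le r$. Apply Lemma 4.2 with a value of $M$ to be fixed at the end.

Index the rows by $(j,l)\in[N]\times[k]$. Let $X$ be spanned by the functions
$$(j,l)\mapsto\langle a_{j,t},\xi\rangle\quad(t\in[m]),\qquad (j,l)\mapsto(O_j^T\xi)_l,\qquad\xi\in\mathbb R^\rho.$$
Then $\dim X\le(m+1)\rho\le r$. Append $r-\dim X$ rows, and let the columns of $V$ be an orthonormal basis of $X\oplus\mathbb R^{r-\dim X}$.

Let $I$ be the set of sampled rows in (a), or the support of $\lambda$ in (b). Suppose that
$$|I|\le Nk/4=M\rho^{p/2}/8. \tag{4.9}$$
There are at least $N/2$ good indices, so for one of them the cell $\{j\}\times[k]$ contains at most $k/2$ elements of $I$. Let $J$ be the set of the other rows of this cell, and let $y\in\{0,1\}^k$ be its indicator. Define $c_0,\dots,c_m\in X$ by
$$c_0(j',l)=(O_{j'}^TO_jy)_l,\qquad c_t(j',l)=\langle a_{j',t},b_{j,t}\rangle\quad(t\ge1).$$
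On the chosen cell, $c_0$ equals $y$ and the other $c_t$ equal $1$. By (4.1)–(4.3),
$$c_0\circ\cdots\circ c_m=\mathbf 1_J,\qquad\|c_0\|_p\le CM^{1/p}\sqrt k,\qquad\|c_t\|_p\le CM^{1/p}\quad(t\ge1).$$

In case (a), write $c_1=Vz$ and put $\Lambda(h)=c_1^Th-z^T\Psi h_I$. By (2.1), $|\Lambda(v^{\circ d})|\le\varepsilon\|c_1\|_p\|v\|_p^d$ on $X$, and we apply Lemma 2.2 with $q=d$. In case (b), put $\Lambda(h)=\sum_i(1-\lambda_i)h_i$ and apply Lemma 2.2 with $q=p$.

In both cases, $J\cap I=\emptyset$ gives $\Lambda(\mathbf 1_J)=|J|$, whatever $\Psi$ or $\lambda$ may be. The bound from Lemma 2.2 is a product of $p$ norms, exactly one of which is $\|c_0\|_p$. Therefore
$$k/2\le|J|\le C\varepsilon M\sqrt k.$$
So (4.9) implies, for some $\gamma=\gamma(d)>0$,
$$\varepsilon\ge\gamma\sqrt k/M=\gamma\min\{M^{-1/2},\ \sqrt\rho/M\}. \tag{4.10}$$

Now take $\varepsilon_0\le\gamma/2$, and let $M$ be the largest power of $2$ not exceeding
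$$M_*=\min\Big\{\Big(\frac\gamma{2\varepsilon}\Big)^2,\ \frac{\gamma\sqrt\rho}{2\varepsilon},\ \rho^{m+1-p/2}\Big\}\ge1.$$
The right side of (4.10) is then at least $2\varepsilon$, so (4.9) is impossible. Since $\rho>r/(4p)$, we conclude that
$$|I|>M_*\rho^{p/2}/16\ge cS_{m+1}(r,\varepsilon).$$
The last assertion of (b) follows by setting $z=\hat x$ in (2.1). $\square$

**Remark 4.4.** If the factors $V_t$ may differ, the bound in (a) also holds for nonlinear reconstruction from $h(\hat x)_I$. Let the $d$ families of functions that span $X$ define $V_1,\dots,V_d$, each acting on its own block of $\hat x$, and take $W=V$. Then $\mathbf 1_J=h(\hat x)$ for an actual reduced state $\hat x$. This state has the same samples as the zero state, for which (2.1) forces the output $0$. The estimate $|J|\le C\varepsilon M\sqrt k$ follows directly.

### 4.4. The optimal orders

After decreasing $\varepsilon_0$ to meet the condition of Theorem 4.1, we can combine that theorem with Corollary 3.2 and Theorem 4.3.

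**Theorem 4.5.** *Let $d\ge2$, $r\ge4(d+1)$ and $0<\varepsilon\le\varepsilon_0(d)$. Then $s_{\rm CUR}(r,\varepsilon)\asymp r^d$. If $d$ is odd or $\varepsilon\le r^{-1/2}$, then*
$$s_{\rm lin}(r,\varepsilon)\asymp\min\Big\{\frac{r^{(d+1)/2}}{\varepsilon^2},\ \frac{r^{(d+2)/2}}{\varepsilon},\ r^d\Big\},$$
$$s_{\rm cub}(r,\varepsilon)\asymp\min\Big\{\frac{r^{(d+1)/2}}{\varepsilon^2},\ \frac{r^{(d+2)/2}}{\varepsilon},\ r^{d+1}\Big\}.$$
*If $d$ is even and $\varepsilon>r^{-1/2}$, the lower bounds remain valid, and the upper bounds hold with an extra factor $\log^3r$.*

For even $p$, condition (4.8) is the usual discretization of the $\ell_p$-norm. Corollary 3.2 and Theorem 4.3(b) thus give a statement that does not involve dynamical systems.

**Corollary 4.6.** *Let $p\ge4$ be even, $r\ge4p$ and $0<\varepsilon\le\varepsilon_0(p-1)$. Let $s$ be the least number such that every $r$-dimensional subspace $X$ of any $\mathbb R^n$ admits weights $\lambda$, at most $s$ of them nonzero, with*
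$$(1-\varepsilon)\|v\|_p^p\le\sum_i\lambda_i|v(i)|^p\le(1+\varepsilon)\|v\|_p^p\qquad\text{for all }v\in X.$$
*Then $s\asymp\min\{r^{p/2}\varepsilon^{-2},\ r^{(p+1)/2}\varepsilon^{-1},\ r^p\}$, whether or not the weights are required to be nonnegative.*

For coordinate selection, the bound of [24] is therefore optimal down to $\varepsilon\asymp r^{-1/2}$ and no further. The corollary makes no claim of optimality among arbitrary linear embeddings into $\ell_p^s$.

## 5. An Illustration Using Reaction–Diffusion Systems

All benchmark problems in [6] are cubic. For $d=3$, Theorem 4.5 gives the following orders, within the range $\varepsilon\le\varepsilon_0$.

| Scheme | $\varepsilon\ge r^{-1/2}$ | $r^{-3/2}\le\varepsilon\le r^{-1/2}$ | $\varepsilon\le r^{-3/2}$ |
|---|---|---|---|
| Ignoring $W$ | $r^3$ | $r^3$ | $r^3$ |
| Arbitrary $I$ and $\Psi$ | $r^2/\varepsilon^2$ | $r^3$ | $r^3$ |
| Cubature | $r^2/\varepsilon^2$ | $r^{5/2}/\varepsilon$ | $r^4$ |

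Using $W$ saves a factor of order $r\varepsilon^2$ when $\varepsilon\ge r^{-1/2}$. Below this threshold, it saves at most a constant factor in the worst case.

We finally show that (2.1) controls trajectories, for inputs of any size. Consider
$$\dot x=Ax-x^{\circ d}+Bu,\qquad x(0)=0,\qquad A+A^T\preceq2\alpha I_n,$$
with $d$ odd. A finite-difference discretization of the Chafee–Infante equation has this form with $d=3$.

**Proposition 5.1.** *Let $V=W$ have orthonormal columns, and let $u$ be locally integrable. Let $\hat x$ solve the Galerkin reduced system. Let $\tilde x$ solve the same system with $f(\hat x)=V^T(V\hat x)^{\circ d}$ replaced by an $\varepsilon$-accurate map (1.2), where $\varepsilon\le1/2$. Then both solutions exist for all $t\ge0$, and*
$$\|\hat x(t)-\tilde x(t)\|\le2\,\varepsilon^{(d+1)/(2d)}\int_0^te^{\alpha(t-\tau)}\|Bu(\tau)\|\,d\tau.$$

*Proof.* Put $\beta(t)=\int_0^te^{-\alpha\tau}\|Bu\|\,d\tau$ and $\zeta=\|V\tilde x\|_p$. By (2.1), $\tilde x^Tg(\tilde x)\ge\zeta^p/2$. Hence
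$$\frac{d}{dt}\big(e^{-2\alpha t}\|\tilde x\|^2\big)+e^{-2\alpha t}\zeta^p\le2e^{-\alpha t}\|\tilde x\|\,\dot\beta.$$
This yields $e^{-\alpha t}\|\tilde x\|\le\beta$, and then $\int_0^te^{-2\alpha\tau}\zeta^p\,d\tau\le\beta^2$. The first bound gives global existence, and the same argument applies to $\hat x$.

Let $w=\hat x-\tilde x$ and $\delta=\|Vw\|_p$. The inequality $(a-b)(a^d-b^d)\ge2^{1-d}|a-b|^p$ and (2.1) imply
$$\frac12\frac d{dt}\|w\|^2-\alpha\|w\|^2\le-2^{1-d}\delta^p+\varepsilon\delta\zeta^d\le2\varepsilon^{p/d}\zeta^p.$$
The last step holds because the middle expression is positive only if $\delta\le2\varepsilon^{1/d}\zeta$. Integration gives $e^{-2\alpha t}\|w\|^2\le4\varepsilon^{p/d}\beta^2$. $\square$

## 6. Conclusions

We have determined how much the CUR-based hyper-reduction of [6] can gain, in the worst case, from the test matrix. At a fixed small accuracy, the exponent of the reduced order drops from $d$ to $(d+1)/2$. For odd degrees, we have found the whole dependence on order and accuracy, both for arbitrary reconstruction matrices and for cubature rules. These two classes need the same order of rows as long as that number is below the order $r^d$.

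For even $d$ and $\varepsilon>r^{-1/2}$, a gap of at most $\log^3r$ remains. The methods of [22] may help to close it. Our constants are not optimized, and the hard bases are not claimed to arise from a particular PDE, so the results do not predict the sample size for a given small benchmark. It would be useful to identify properties of interpolatory bases that exclude the examples of Section 4, and to extend Proposition 5.1 to two-sided projections.
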